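\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{cite}
\let\proof\relax
\let\endproof\relax
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{ex}{Example}
\newtheorem*{rem*}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{A Short Proof of the Refrigeration Policy Structure\\ with Peak Pricing and No Setup Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Refrigeration facilities often pay for their largest load as well as for their total energy use. For convex temperature penalties and no setup cost, Konda et al.\ showed that an optimal policy has three regimes, determined by a buffer temperature that depends on the current peak. We give a short proof of this result, without backward induction, by exempting the present load from the peak charge. As in the original, optimal costs are taken to be finite and attained. The argument also locates the optimal load in the regime where only an interval was given. In a separate and longer argument, we settle two points that the original proof presupposes: when the buffer temperature is finite, and whether the equation for the end of that interval then has a solution.
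\end{abstract}

\section{Introduction}
\label{sec:int}

A cold storage facility can cool its contents ahead of need, so its operator has some freedom in deciding when to buy electricity. Stored cooling behaves like stock in a warehouse, which makes \emph{inventory control} a natural framework for scheduling it \cite{konda, chen}. Under \emph{time-of-use} pricing, classical inventory theory shows that a threshold policy is optimal \cite{scarf}. Under \emph{peak pricing}, the bill also depends on the largest load of the billing period, and this couples all of the decisions.

Konda et al.\ \cite[Proposition~3]{konda} describe an optimal policy when both charges are present and there is no setup cost. The system is off below a buffer temperature that depends on the current peak. Above it, the system cools to the buffer temperature if this does not raise the peak. Otherwise, the load lies between the current peak and a level $z^*$ given by a scalar equation. Their proof uses one backward induction to show that the value function is monotone in the peak. A second induction, which relies on the first, gives joint convexity. Four separate comparisons in the temperature--peak plane then locate the optimal load. Our proof rests on two observations about the bill.

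\vspace{4pt}
\noindent\textbf{Illustration.} Suppose that the peak so far is $3$~MW. First, if the operator would choose $2$~MW even with the present load exempt from the peak charge, then $2$~MW is optimal without the exemption. Second, a load of $4$~MW or more leads to the same bill whether the earlier peak was $3$~MW or $4$~MW. The first observation gives the two regimes in which the peak is not raised. The second shows that the bound $z^*$ is one of these same regimes, seen from a higher peak.
\vspace{4pt}

Several ingredients come from earlier work. The model, the statement and the function that defines the buffer temperature are those of \cite{konda}, whose proof is the only previous one we know of. The running peak is used as a state variable in \cite{jones}, and threshold policies for batteries under peak charges appear in \cite{jin, yang}. Obtaining convexity by averaging whole control sequences is standard; see \cite[Lemma~1]{yang} for an instance with peak charges. A peak also resembles a production capacity \cite{federgruen} that can be enlarged at a price. For adjustable capacity, Angelus and Porteus \cite{angelus} show that capacity should be moved into a target interval and that the base stock decreases with capacity. Proposition~\ref{prop:exact} and the monotonicity in Proposition~\ref{prop:reg} are counterparts of those findings.

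Our main contribution is the proof of Proposition~\ref{prop:main}, which replaces the whole argument of \cite{konda}. That argument takes for granted that the buffer temperature is finite and that $z^*$ exists. We treat these two points in Section~\ref{sec:reg}, on which the short proof does not depend.

\section{Peak Pricing Model}
\label{sec:model}

We use the model of \cite{konda} with setup cost $K=0$. At time $t\in\{1,\dots,T\}$, the facility has temperature $x_t\in\R$ and peak $y_t\ge0$. A refrigeration load $u_t\ge0$ leads to
\begin{equation*}
x_{t+1}=x_t-u_t+q_t,\qquad y_{t+1}=\max\{y_t,u_t\},
\end{equation*}
where the heat inputs $q_t\ge0$ are independent and have known, possibly time-varying, distributions. A unit of load costs $a_t\ge0$, and a unit of the final peak costs $P\ge0$. The temperature penalty $h_t:\R\to\R_{\ge0}$ is convex with a minimum at $0$.

A \emph{plan} from time $t$ is a sequence $\mathbf u=(u_t,\dots,u_T)$ in which $u_s\ge0$ is a measurable function of the observed inputs $q_t,\dots,q_{s-1}$. In particular, $u_t$ is a number. Every feedback policy generates a plan. From the state $(x_t,y_t)=(x,y)$, a plan has total cost
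\begin{multline}
\label{eq:cost}
J_t(x,y,\mathbf u)=\E\Big[\sum_{s=t}^{T}\big(a_su_s+h_s(x_{s+1})\big)\\
+P\max\{y,u_t,\dots,u_T\}\Big].
\end{multline}
The cost of starting with the load $u$, and an optimal policy, are given by
\begin{align}
C_t(x,y,u)&=\inf\{J_t(x,y,\mathbf u):u_t=u\},\label{eq:C}\\
\pi_t^*(x,y)&\in\arg\min_{u\ge0}C_t(x,y,u).\label{eq:pi}
\end{align}
As is implicit in \cite{konda}, we assume throughout that $C_t$ is finite and that the minimum in Eq.~\eqref{eq:pi} is attained. We denote this minimum by $V_t(x,y)$.

For a finite horizon and non-negative Borel costs, the Bellman recursion computes the optimal cost over all non-anticipating controls \cite[Chapter~8]{bertsekas}. Here it reads $V_{T+1}(x,y)=Py$ and
\begin{multline}
\label{eq:bellman}
C_t(x,y,u)=a_tu+\E\big[h_t(x-u+q_t)\\
+V_{t+1}(x-u+q_t,\max\{y,u\})\big].
\end{multline}
Thus Eq.~\eqref{eq:pi} defines the same policies as in \cite{konda}. Finally, we write $[r]_+=\max\{r,0\}$ and
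\begin{equation}
\label{eq:f}
f_t(w,y)=C_t(w,y,0)-a_tw.
\end{equation}

\section{Optimal Policy Characterizations}
\label{sec:policy}

In \cite{konda}, the buffer temperature is stated to be real. To cover every instance of the model, one has to allow infinite values.

\begin{ex}[Expensive Cooling]
Take $T=1$, $q_1=0$, $a_1=1$ and $h_1(x)=|x|/2$. The cost $u+|x-u|/2+P\max\{y,u\}$ is strictly increasing in $u$. The system is therefore off in every state, and the buffer temperature is $+\infty$.
\end{ex}

With this allowance, the main result of \cite{konda} is as follows.

\begin{prop}[\cite{konda}]
\label{prop:main}
For the problem of Section~\ref{sec:model} and every $t$, there are a function $g_t:\R_{\ge0}\to[-\infty,\infty]$ and an optimal policy such that
\begin{equation}
\label{eq:policy}
\pi_t^*(x,y)\in
\begin{cases}
[y,z_t^*] & \text{if } g_t(y)+y\le x,\\
\{x-g_t(y)\} & \text{if } x-y\le g_t(y)\le x,\\
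\{0\} & \text{if } x\le g_t(y).
\end{cases}
\end{equation}
Here $z_t^*$ is any solution $z\ge y$ of $x=g_t(z)+z$, or $\infty$ if there is none. Whenever $f_t(\cdot,y)$ has a minimizer, any minimizer can serve as $g_t(y)$.
\end{prop}

\begin{proof}
The temperatures in Eq.~\eqref{eq:cost} are affine in $(x,\mathbf u)$, so $J_t$ is convex. Since a convex combination of plans is a plan, the infimum $C_t$ is convex, and so is $f_t$. Let $g_t(y)$ minimize $f_t(\cdot,y)$. If there is no minimizer, take $+\infty$ or $-\infty$ according to whether $f_t(\cdot,y)$ decreases or increases.

Fix $t$ and $x$, and write $C^y(u)=C_t(x,y,u)$. Deleting $u_t$ from the maximum in Eq.~\eqref{eq:cost} turns $C^y$ into the relaxed cost
\begin{equation*}
R^y(u)=a_tx+f_t(x-u,y),
\end{equation*}
which is non-increasing up to $u=x-g_t(y)$ and non-decreasing afterwards. By inspection of that maximum,
\begin{align}
&R^y\le C^y,\ \text{with equality on }[0,y],\label{eq:relax}\\
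&C^y=C^z\ \text{on }[z,\infty),\ \text{for all }z\ge y.\label{eq:forget}
\end{align}

If $x\le g_t(y)+y$, the load $[x-g_t(y)]_+$ minimizes $R^y$ over $u\ge0$ and lies in $[0,y]$. By Eq.~\eqref{eq:relax}, it minimizes $C^y$.

If $x>g_t(y)+y$, then $C^y=R^y$ is non-increasing on $[0,y]$, so no smaller load beats $y$. If $z=z_t^*$ is finite, the previous case at the state $(x,z)$ says that $z$ minimizes $C^z$. By Eq.~\eqref{eq:forget}, no larger load beats $z$ for $C^y$. Hence an optimal load stays optimal when moved to the nearest point of $[y,z_t^*]$.
\end{proof}

\begin{rem*}
The proof does not use Eq.~\eqref{eq:bellman}, and no difficulty is hidden in the passage between plans and that recursion. Either description gives
\begin{equation*}
C_t(x,y,u)=a_tx+f_t(x-u,\max\{y,u\}),
\end{equation*}
so the proof needs only that $f_t$ is convex and non-decreasing in $y$. To get this from the recursion alone, suppose that $V_{t+1}$ has both properties, as $V_{T+1}$ does. Then $f_t$ has them, and
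\begin{equation}
\label{eq:ceiling}
V_t(x,y)=a_tx+\inf_{z\ge y,\ 0\le u\le z}f_t(x-u,z).
\end{equation}
The constraints are linear and tighten as $y$ grows, so $V_t$ has them too.
\end{rem*}

In \cite{konda}, the position of the optimal load within $[y,z_t^*]$ is left undetermined. Eq.~\eqref{eq:forget} shows that it can be read off from the policy at zero peak.

\begin{prop}
\label{prop:exact}
In the setting of Proposition~\ref{prop:main}, let $r_t(x)$ be an optimal load at the state $(x,0)$. Then an optimal policy is
\begin{equation*}
\pi_t^*(x,y)=
\begin{cases}
\max\{y,r_t(x)\} & \text{if } x>g_t(y)+y,\\
[x-g_t(y)]_+ & \text{if } x\le g_t(y)+y.
\end{cases}
\end{equation*}
\end{prop}

\begin{proof}
The second case was shown above. In the first case, we saw that it suffices to minimize $C^y$ over $[y,\infty)$, where it equals $C^0$ by Eq.~\eqref{eq:forget}. As $C^0$ is convex with minimizer $r_t(x)$, its minimum over this interval is attained at $\max\{y,r_t(x)\}$.
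\end{proof}

\begin{ex}[One Step]
Let $T=1$, and suppose that $S$ minimizes $\E[h_1(w+q_1)]-a_1w$ and that $\hat S$ minimizes $\E[h_1(w+q_1)]-(a_1+P)w$. We can take $g_1\equiv S$ and $r_1(x)=[x-\hat S]_+$. As $x$ grows, Proposition~\ref{prop:exact} prescribes the loads $0$, $x-S$, $y$ and $x-\hat S$ in turn. This recovers the one-step policy of \cite[Proposition~2]{konda}.
\end{ex}

\section{Regularity of the Buffer Temperature}
\label{sec:reg}

We now turn to the two points that \cite{konda} presupposes. The next result shows that, for a suitable choice of minimizers, the infinite values in Proposition~\ref{prop:main} occur only when no real buffer temperature is possible. The original statement thus follows verbatim in every instance in which it is true.

\begin{prop}
\label{prop:reg}
In Proposition~\ref{prop:main}, $g_t$ can be chosen so that
\begin{equation}
\label{eq:lip}
g_t(y)\le g_t(y+\delta)\le g_t(y)+(T-t)\delta
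\end{equation}
for all $y,\delta\ge0$. The largest minimizer of $f_t(\cdot,y)$, which is used in \cite{konda}, is such a choice whenever it exists. For any such choice, one of the following holds.
\begin{enumerate}
\item[(a)] The function $g_t$ is real-valued. If $x\ge g_t(y)+y$, then $x=g_t(z)+z$ has exactly one solution, and it is at least $y$.
\item[(b)] The function $g_t$ is identically $+\infty$ or identically $-\infty$, and Eq.~\eqref{eq:policy} holds for no real-valued function.
\end{enumerate}
Case (a) holds if $h_t(x)/|x|\to\infty$ as $|x|\to\infty$.
\end{prop}

\begin{proof}
Call a finite convex function $\phi$ on $\R\times(0,\infty)$ \emph{$n$-regular} if, for all $y,\delta>0$,
\begin{equation}
\label{eq:regular}
\begin{aligned}
&\phi(\cdot,y+\delta)-\phi(\cdot,y)\ \text{is non-increasing},\\
&\phi(\cdot+n\delta,y+\delta)-\phi(\cdot,y)\ \text{is non-decreasing}.
\end{aligned}
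\end{equation}
A convex function of either variable alone is $n$-regular for every $n\ge0$. The property is preserved by sums, by shifts of the first variable, and by finite expectations and pointwise limits.

We claim that $f_t$ is $(T-t)$-regular. The function $V_{T+1}$ is $0$-regular, and by Eq.~\eqref{eq:bellman}, $f_t$ is $n$-regular whenever $V_{t+1}$ is. By Eq.~\eqref{eq:ceiling}, it remains to show that if $\phi$ is $n$-regular and the convex function
\begin{equation*}
W(x,y)=\inf_{z\ge y,\ 0\le u\le z}\phi(x-u,z)
\end{equation*}
is finite, then $W$ is $(n+1)$-regular. We may assume that $\phi$ grows at least quadratically. Indeed, $\phi(w,z)+\varepsilon(w^2+z^2)$ is $n$-regular, and the corresponding infima decrease to $W$ as $\varepsilon\downarrow0$.

Take conjugates in the first variable, $\phi^*(p,y)=\sup_w\{pw-\phi(w,y)\}$. Both $\phi^*$ and $W^*$ are finite and concave in $y$, and
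\begin{equation}
\label{eq:conj}
W^*(p,y)=\sup_{z\ge y}\big\{\phi^*(p,z)+z[p]_+\big\}.
\end{equation}
Let $D$ denote the right derivative in the first variable. If $\alpha$ is a finite convex function on $\R$ with finite conjugate, then $\alpha^{**}=\alpha$ and $D\alpha^*(p)=\inf\{w:D\alpha(w)>p\}$ \cite[Sections~12 and~24]{rockafellar}. So for two such functions, $\alpha-\beta$ is non-decreasing exactly when $\alpha^*-\beta^*$ is non-increasing.

Shifting by $n\delta$ subtracts $n\delta p$ from the conjugate. Hence Eq.~\eqref{eq:regular} says that $\phi^*(p,y+\delta)-\phi^*(p,y)$ is non-decreasing and $n\delta$-Lipschitz in $p$. Differentiating in $y$, and integrating for the converse, we see that $\phi$ is $n$-regular exactly when the right derivative $\partial_y\phi^*(p,y)$ is non-decreasing and $n$-Lipschitz in $p$ for every $y>0$. The same criterion applies to $W$. Since the function in braces in Eq.~\eqref{eq:conj} is concave in $z$,
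\begin{equation*}
\partial_yW^*(p,y)=\min\big\{0,\ \partial_y\phi^*(p,y)+[p]_+\big\}.
\end{equation*}
This is non-decreasing and $(n+1)$-Lipschitz in $p$, which proves the claim.

By Eq.~\eqref{eq:cost}, $f_t$ is $P$-Lipschitz in $y$, so it satisfies Eq.~\eqref{eq:regular} at $y=0$ as well. With $n=T-t$, we obtain
\begin{equation*}
Df_t(w,y+\delta)\le Df_t(w,y)\le Df_t(w+n\delta,y+\delta).
\end{equation*}
It follows that Eq.~\eqref{eq:lip} holds for both
\begin{align*}
g^-(y)&=\sup\{w:Df_t(w,y)<0\},\\
g^+(y)&=\sup\{w:Df_t(w,y)\le0\},
\end{align*}
where $\sup\emptyset=-\infty$. The minimizers of $f_t(\cdot,y)$ are the real points of $[g^-(y),g^+(y)]$. Thus $g^+$ is the largest minimizer when that exists. In all cases, the median of $g^-(y)$, $0$ and $g^+(y)$ is a valid choice of $g_t(y)$, and it satisfies Eq.~\eqref{eq:lip}.

By Eq.~\eqref{eq:lip}, $g_t$ is either real-valued or an infinite constant. If it is real-valued, then $g_t(z)+z$ is continuous, strictly increasing and unbounded above, which gives (a). Otherwise $f_t(\cdot,y)$ has no minimizer and is strictly monotone. By Eq.~\eqref{eq:relax}, no load in $(0,y)$ is then optimal at any temperature. For $y>0$, the middle line of Eq.~\eqref{eq:policy} with a real buffer temperature would prescribe such loads, which gives (b).

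Finally, choose $M$ with $\Pr(q_t\le M)\ge1/2$. All costs are non-negative, so
\begin{equation*}
f_t(w,y)\ge\tfrac12\min_{0\le q\le M}h_t(w+q)-a_tw.
\end{equation*}
If $h_t$ grows superlinearly, this tends to $\infty$ as $|w|\to\infty$. Then $f_t(\cdot,y)$ has a minimizer, and (a) holds.
\end{proof}

\section{Conclusion}
\label{sec:conc}

With convex penalties and no setup cost, the three regimes of Konda et al.\ follow from convexity of the total cost and a single relaxation. Exempting the present load from the peak charge gives the optimal load whenever the relaxed choice does not exceed the current peak. The same fact, applied at the peak $z_t^*$, gives the upper bound in the remaining regime. Proposition~\ref{prop:exact} then describes an optimal policy at each time by two functions of one variable, and Proposition~\ref{prop:reg} shows that $z_t^*$ is well defined whenever a real buffer temperature is possible.

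\begin{thebibliography}{10}

\bibitem{konda}
R.~Konda, J.~Prescott, V.~Chandan, J.~Crossno, B.~Pollard, D.~Walsh, R.~Bohonek, and J.~R. Marden, ``Efficient industrial refrigeration scheduling with peak pricing,'' arXiv:2405.20433, 2024.

\bibitem{chen}
L.~Y. Chen, V.~Shah, D.~Walsh, and J.~R. Marden, ``Holding the cold: Retention-aware inventory control for industrial refrigeration,'' arXiv:2610.06601, 2026.

\bibitem{scarf}
H.~Scarf, ``The optimality of $(S,s)$ policies in the dynamic inventory problem,'' in {\em Mathematical Methods in the Social Sciences}, Stanford University Press, 1960.

\bibitem{jones}
M.~Jones and M.~M. Peet, ``Solving dynamic programming with supremum terms in the objective and application to optimal battery scheduling for electricity consumers subject to demand charges,'' arXiv:1708.03714, 2017.

\bibitem{jin}
J.~Jin and Y.~Xu, ``Optimal storage operation under demand charge,'' {\em IEEE Transactions on Power Systems}, vol.~32, no.~1, 2017.

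\bibitem{yang}
R.~Yang, G.~Shen, A.~S. Alahmed, and C.~Fan, ``Joint scheduling of DER under demand charges: Structure and approximation,'' arXiv:2506.21510, 2025.

\bibitem{federgruen}
A.~Federgruen and P.~Zipkin, ``An inventory model with limited production capacity and uncertain demands II. The discounted-cost criterion,'' {\em Mathematics of Operations Research}, vol.~11, no.~2, pp.~208--215, 1986.

\bibitem{angelus}
A.~Angelus and E.~L. Porteus, ``Simultaneous capacity and production management of short-life-cycle, produce-to-stock goods under stochastic demand,'' {\em Management Science}, vol.~48, no.~3, pp.~399--413, 2002.

\bibitem{bertsekas}
D.~P. Bertsekas and S.~E. Shreve, {\em Stochastic Optimal Control: The Discrete-Time Case}. Academic Press, 1978.

\bibitem{rockafellar}
R.~T. Rockafellar, {\em Convex Analysis}. Princeton University Press, 1970.

\end{thebibliography}
\end{document}
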